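# Close to Affine vs. Affine: Sharp Tradeoffs Between Decision Rates and Hidden Information

Claude

*Autonomous unpublished manuscript*

## Abstract

A calibrated predictor reproduces the Bayes-optimal decision rates of every affine decision rule. We ask how much of this guarantee survives for rules that are only $\varepsilon$-close to affine, in the sense of Amit, Reingold and Rothblum. Such a rule can incur error $\varepsilon$ for every bit of excess log loss. For every distribution of rich labels behind a prediction, and all small $\varepsilon$, the worst error is $\varepsilon(I+2\Sigma\pm O(1))$, where $I$ is the excess log loss and $\Sigma$ is the conditional entropy of the rounded log-likelihood ratio. With $k$ types and multi-accuracy alone, the worst error is $\varepsilon(\log k+\log\log k\pm O(1))$. This corrects a stated bound of $2\varepsilon$.

The proofs also sharpen two results in approximation theory. The Whitney constant of the $n$-simplex is $\frac14\log(n\log n)\pm O(1)$, and the best constant in Kalton's representation theorem with slack $\delta$ has order $\log(1/\delta)$.

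## 1 Introduction

A rule that turns predictions into decisions is usually designed for the true probabilities and then run on learned ones. Amit, Reingold and Rothblum [ARR25] ask when this substitution preserves each group's rate of positive decisions. They prove that matching group averages suffices for affine rules, and that calibration can conflict with accurate rates for rules far from affine. Between these cases lie the rules that are almost affine on every mixture of two predictions.

Consider a clinic with $k=1024$ possible diagnoses. It refers a patient to a specialist with probability equal to the entropy of the prediction divided by $\log k$. Mixing two predictions adds at most one bit of entropy, so this rule is $0.1$-close to affine. Suppose every patient has one definite diagnosis, the diagnoses are equally common, and the learner cannot tell the patients apart. The uniform prediction is perfectly calibrated. Yet the rule refers everyone under this prediction, and nobody under the truth.

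Here the predictor misses ten bits about each patient, and the error is ten times $\varepsilon$. We ask which property of a predictor determines this multiplier in general.

**Setting.** Let $\mathcal Y$ be the simplex of distributions over $k\ge2$ types. Individuals $x$ are drawn from a finite domain. Nature assigns a rich label $R^*(x)\in\mathcal Y$, and a predictor outputs $\tilde R(x)\in\mathcal Y$. We identify a randomized decision rule with its acceptance probability $\rho:\mathcal Y\to[0,1]$. Its *decision error* on a group $S$ is
$$\mathrm{err}_S(\rho)=\big|\mathbb E[\rho(\tilde R(x))-\rho(R^*(x))\mid x\in S]\big|.$$
Following [ARR25], a function $f:\mathcal Y\to\mathbb R$ is *$\varepsilon$-close to affine* if, for all $y,y'\in\mathcal Y$ and $\gamma\in[0,1]$,
$$|f(\gamma y+(1-\gamma)y')-\gamma f(y)-(1-\gamma)f(y')|\le\varepsilon .$$

The predictor is *accurate* on $S$ if $\mathbb E[\tilde R\mid S]=\mathbb E[R^*\mid S]$. It is (canonically) *calibrated* on $S$ if $\mathbb E[R^*\mid\tilde R,S]=\tilde R$. Multi-accuracy and multi-calibration impose these conditions, approximately, on a collection of groups. Our bounds apply to each group separately.

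The *excess log loss* is $I_S=\mathbb E[\mathrm{KL}(R^*(x)\|\tilde R(x))\mid S]$. Logarithms are binary, and constants in $O(\cdot)$ are absolute.

### 1.1 Our contributions

**Decision-accuracy vs. log loss.** On each level set of a calibrated predictor, we determine the multiplier of $\varepsilon$ up to an additive constant. It is $I+2\Sigma$, where $I$ is the excess log loss and $\Sigma\le\log(1+I)+O(1)$ measures how unevenly that loss is spread over an individual's possible types. The number of types does not appear.

**Decision-accuracy vs. the number of types.** Under multi-accuracy, the worst multiplier is $\log k+\log\log k\pm O(1)$. Calibration removes exactly the second term.

**The structure of rules close to affine.** Kalton showed that nearly affine functions are uniformly close to functions whose curvature is dominated by that of entropy. We give a short proof with the optimal order of error.

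| Guarantee on the group | Worst decision error divided by $\varepsilon$, for small $\varepsilon$ |
|---|---|
| Accuracy | $\log k+\log\log k\pm O(1)$ |
| Calibration | $\log k\pm O(1)$ |
| Any given calibrated predictor | between $I_S$ and $I_S+2\log(1+I_S)+O(1)$ |
| Any given level set of it | $I+2\Sigma\pm O(1)$ |

**Implications for fairness.** Calibration on every group does not make the groups' decision rates equally reliable. A group's exposure to a nearly affine rule is set by its excess log loss. With rich labels, an auditor can evaluate this loss without knowing which rule will be used.

## 2 Related work

**Decision-accuracy.** Claim C.14 of [ARR25] states that a defect of $\varepsilon$ on two-point mixtures implies a defect of at most $2\varepsilon$ on all mixtures. Their Theorem D.4 deduces a decision error of $2\varepsilon$ plus a multi-accuracy term. The clinic example contradicts both statements. The proof of the claim applies the two-point hypothesis to a mixture of $m-1$ points. The case $\varepsilon=0$ remains valid, and their hardness theorem does not use the claim. Corollary E.2 below is the sharp replacement.

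**Calibration and grouping loss.** Multi-calibration is due to [HKRR18]. For a calibrated predictor, $I_S$ is the grouping loss of [KF15] under the logarithmic score. Perez-Lebel et al. [PVK+25] relate grouping loss to the excess risk of decisions. Our concern is the rate of decisions.

**Stability of affine functions.** This subject goes back to Hyers and Ulam [HU52]. Entropy and its variants are the classical obstructions to dimension-free stability [Rib79, KP79]. A recent decision-theoretic treatment [CE25] gives bounds linear in $k$.

The closest work is by Kalton [Kal92] and by Brudnyi and Kalton [BK00]. For a lattice norm $X$ on $\mathbb R^k$, put $\Phi_X(y)=\sup_{\|x\|_X\le1}\sum_ty_t\log|x_t|$. Kalton's theorem [BK00, Theorem 2.10] says that every continuous function that is $(1-\delta)$-close to affine lies within a constant $C(\delta)$ of some $\Phi_X-\Phi_{X^*}$. The constant is independent of $k$ and is left unspecified.

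The functions $\Phi_X,\Phi_{X^*}$ are convex and sum to the negative entropy. Kalton's theorem therefore already implies the leading term $(1+o(1))I$ of our first result. Brudnyi and Kalton prove that the Whitney constant of the $n$-simplex is $(\frac14+o(1))\log n$, which is the leading term of our second.

We determine both remainders up to an additive constant, and show that $C(\delta)=\Theta(\log(1/\delta))$. We know of no earlier determination of these quantities. Our proofs use neither theorem.

**Tools.** The doubling argument in Lemma C.1 adapts one of Kalton's [Kal78]. Poisson processes and logarithmic corrections to mutual information are familiar from channel simulation [LE18]. Our lower bounds use the continuity argument for smoothed entropy of [PW16], the functions of [KP79], and Li's conditional compression [Li25]. The double envelope in Appendix F is an entropic analogue of that in [LL86].

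## 3 Overview of results and techniques

### 3.1 Decision-accuracy vs. log loss

Fix a level set on which a calibrated predictor outputs $q$. The rich label of a random member is a random vector $Y$ with mean $q$, and the decision error is $|\mathbb E\rho(Y)-\rho(q)|$. Draw a type $T\sim Y$ and put
$$\iota=\log\frac{Y_T}{q_T},\qquad I=\mathbb E\,\iota,\qquad \Sigma=H(\lceil\iota\rceil\mid Y).\tag{1}$$

*Example.* If Nature is deterministic, then $\Sigma=0$. For the other extreme, let the types be pairs $(b,s)$ with $b\in[m]$ and $s\in\{0,1\}^b$. Give each individual uniformly random strings $s_1,\dots,s_m$, and let the label be uniform on the pairs $(b,s_b)$. Then $\iota=b$, so $I=(m+1)/2$ and $\Sigma=\log m$.

**Theorem 3.1** (Informal, see Theorems C.2 and D.1). *For every $Y$ and all sufficiently small $\varepsilon$, the largest error of a rule that is $\varepsilon$-close to affine is $\varepsilon(I+2\Sigma\pm O(1))$. For every $\varepsilon\le1/2$, it is $\mathbb E\min\{1,\varepsilon\iota^+\}+O(\varepsilon\log(1/\varepsilon))$.*

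*Proof overview.* Splitting each label according to $\lceil\iota\rceil$ costs $\Sigma$, in units of $\varepsilon$. Each piece is then roughly $q$ conditioned on a set of types. Merging a Poisson number of pieces costs $I+\Sigma$ and produces a vector of small variance. Repeated averaging carries this vector to $q$ at a geometrically decreasing cost.

For the lower bound, we add to $\mathrm{KL}(y\|q)$ twice the differential entropy of a noisy log-likelihood ratio. On a two-point mixture, the added term can reverse the defect of the divergence, but the total defect never exceeds one bit. ∎

### 3.2 Decision-accuracy vs. the number of types

Under accuracy alone, the labels and the predictions need only have the same mean.

**Theorem 3.2** (Informal, see Theorem E.1). *For $\varepsilon\le1/(2\log k)$, the largest error of an accurate predictor under a rule that is $\varepsilon$-close to affine is $\varepsilon(\log k+\log\log k\pm O(1))$.*

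*Proof overview.* We can compare labels with predictions by splitting both into pure types, or by merging both into block averages. The first route is cheap for concentrated vectors and the second for diffuse ones. We choose about $\log k$ blocks using conditional medians. With this choice, the gain from taking the cheaper route pays for any remaining variation inside a block. The lower bound uses about $\log k$ grids with different aspect ratios, with rows as labels and columns as predictions. ∎

### 3.3 The structure of rules close to affine

Write $\mathrm{Ent}(y)=-\sum_ty_t\log y_t$. Call $g$ *entropy-dominated* if both $\mathrm{Ent}+g$ and $\mathrm{Ent}-g$ are concave. Equivalently, $|\mathbb Eg(Y)-g(q)|\le I$ for every $Y$.

**Theorem 3.3** (Informal, see Theorem F.1). *Every function that is $(1-\delta)$-close to affine is within $O(\log(1/\delta))$ of an entropy-dominated function. This order is optimal.*

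### 3.4 Limitations and implications

**Limitations.** The log-loss bound needs canonical calibration, which can cost exponentially many samples in $k$. Coordinate-wise calibration does not suffice (Proposition D.2). For a predictor with many level sets, we locate the multiplier only within $2\log(1+I_S)+O(1)$. Our bounds on Kalton's constant differ by a factor of two.

**Implications.** No positive constant $\varepsilon$ separates safe rules from unsafe ones for all $k$. Arbitrarily small $\varepsilon$ is compatible with an almost total computational conflict between calibration and decision-accuracy (Corollary D.3). For a calibrated predictor, all rules that are $\varepsilon$-close to affine are safe once $\varepsilon(1+I_S)$ is small.

## A Appendix roadmap

Appendix B collects elementary facts. Appendices C and D prove the upper and lower bounds for calibrated predictors. Appendix E treats multi-accuracy and the Whitney constant. Appendix F proves the structure theorem.

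## B Preliminaries

We write $|v|$ for the $\ell_1$ norm, and $v^\pm$ for the positive and negative parts. Shannon entropy is $H$, and differential entropy is $h$. A *random label* is a finitely supported random vector $Y\in\mathcal Y$. Its mean is $q$, the quantities $\iota,I,\Sigma$ are as in (1), and
$$\mathrm{gap}_f(Y)=|\mathbb Ef(Y)-f(q)|.$$
Note that $I=\mathrm{Ent}(q)-\mathbb E\,\mathrm{Ent}(Y)$.

The geometric law maximizes entropy on the nonnegative integers for a given mean. Hence every integer random variable $N$ satisfies
$$H(N)\le\log(1+\mathbb E|N|)+O(1).\tag{2}$$
Since $\log^+u\le u$, we have $\mathbb E\iota^-\le1$. Thus $\mathbb E|\iota|\le I+2$, and $\Sigma\le\log(1+I)+O(1)$.

**Definition B.1.** A function $f:\mathcal Y\to\mathbb R$ is *admissible* if it is bounded and $\big|f(\frac{y+y'}2)-\frac{f(y)+f(y')}2\big|\le1$ for all $y,y'$.

Every function that is $1$-close to affine is admissible, since boundedness follows by induction on the support size. Our upper bounds need only admissibility.

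Suppose a type $T$ is jointly distributed with a finite random variable $U$. Let $p_U\in\mathcal Y$ be the conditional law of $T$ given $U$, and put $f[U]=\mathbb Ef(p_U)$. If $T\sim Y$, then $p_Y=Y$.

**Lemma B.2** (Splitting). *If $f$ is admissible, then every finite mixture satisfies*
$$\Big|f\Big(\sum_iw_iy_i\Big)-\sum_iw_if(y_i)\Big|\le\mathrm{Ent}(w)+2 .$$
*Consequently, $|f[U]-f[U,V]|\le H(V\mid U)+2$.*

*Proof.* By [KY76], an index $i\sim w$ can be generated with at most $\mathrm{Ent}(w)+2$ fair coin flips in expectation. Track the conditional mean of $y_i$ given the flips so far. Before each flip, it is the midpoint of its two possible next values. So after $n$ steps, the expected value of $f$ has changed by at most the expected number of flips made. Let $n\to\infty$, using boundedness. For the consequence, apply the inequality conditionally on $U$. ∎

**Lemma B.3.** *If a rule $\rho$ is $\varepsilon$-close to affine, then $|\rho(y)-\rho(y')|\le\frac12|y-y'|+2\varepsilon$.*

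*Proof.* With $\tau=\frac12|y-y'|$, write $y=(1-\tau)z+\tau u$ and $y'=(1-\tau)z+\tau u'$ for some $z,u,u'\in\mathcal Y$. Apply the definition to both mixtures, and use $|\rho(u)-\rho(u')|\le1$. ∎

## C Translating log loss to accuracy of decisions

The following lemma is where the number of types drops out.

**Lemma C.1** (Merging). *Let $f$ be admissible and $r\in\mathcal Y$. Let $(Y,M)$ be finitely supported, with $Y\in\mathcal Y$, $M>0$, and $MY\le r$ coordinate-wise. Then*
$$\mathrm{gap}_f(Y)\le\mathbb E\log(1/M)+30 .$$

*Proof.* Extend $f$ to nonnegative vectors by $F(v)=|v|f(v/|v|)$ and $F(0)=0$. For nonnegative vectors $v_i$ with sum $v$, Lemma B.2 gives
$$\Big|F(v)-\sum_iF(v_i)\Big|\le\sum_i|v_i|\log\frac{|v|}{|v_i|}+2|v|.\tag{3}$$
For two summands, the right side is at most $3|v|$.

*Step 1: a Poisson merge.* Let $(Y,M)=(y_i,m_i)$ with probability $w_i$. The hypothesis forces $m_i\le1$. Take independent $N_i\sim\mathrm{Poisson}(w_i/m_i)$ and set $V=\sum_iN_im_iy_i$. Then
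$$\mathbb EV=q,\qquad\mathrm{Var}(V_t)=\sum_iw_im_iy_{i,t}^2\le r_tq_t,\qquad\mathrm{Var}|V|=\sum_iw_im_i\le1.$$
Since $\mathbb E|V|=1$, Jensen's inequality under the size-biased law gives $\mathbb E[|V|\log|V|]\le\log\mathbb E|V|^2\le1$. Apply (3) with $N_i$ copies of each $m_iy_i$, and take expectations:
$$|\mathbb EF(V)-\mathbb Ef(Y)|\le\mathbb E\log(1/M)+3.\tag{4}$$

*Step 2: signed vectors.* Put $G(v)=F(v^+)-F(v^-)$. For $u,v\ge0$, write $u=(u-v)^++\min(u,v)$ and $v=(u-v)^-+\min(u,v)$. The two-summand bound gives
$$|G(u-v)-F(u)+F(v)|\le3(|u|+|v|).\tag{5}$$
For arbitrary $u,v$, apply (5) to $u^++v^+$ and $u^-+v^-$. Then apply the two-summand bound to each of these sums. This yields
$$|G(u+v)-G(u)-G(v)|\le6(|u|+|v|).\tag{6}$$

*Step 3: doubling.* Let $Z_j$ be the average of $2^j$ independent copies of $V-q$. By Cauchy–Schwarz,
$$\mathbb E|Z_j|\le2^{-j/2}\sum_t\sqrt{r_tq_t}\le2^{-j/2}.$$
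Since $G$ is positively homogeneous, (6) gives $|\mathbb EG(Z_{j+1})-\mathbb EG(Z_j)|\le6\cdot2^{-j/2}$. Also $\mathbb EG(Z_j)\to0$, because $|G(v)|\le\|f\|_\infty|v|$. Summing over $j$ gives $|\mathbb EG(V-q)|\le21$.

By (5), $|\mathbb EF(V)-f(q)|\le21+6$. Adding (4) completes the proof. ∎

**Theorem C.2.** *Let $Y$ be a random label and let $f$ be admissible.*

1. *$\mathrm{gap}_f(Y)\le I+2\Sigma+33\le I+2\log(1+I)+O(1)$.*
2. *$\mathrm{gap}_f(Y)\le\log k+O(1)$.*
3. *If a rule $\rho$ is $\varepsilon$-close to affine and $0<\varepsilon\le1/2$, then*
$$\mathrm{gap}_\rho(Y)\le\mathbb E\min\{1,\varepsilon\iota^+\}+O(\varepsilon\log(1/\varepsilon)).$$

*Proof.* In each part we choose a function $J$ of $(Y,T)$. Let $\pi=\Pr(J\mid Y)$ be the conditional probability of its realized value, so that $\mathbb E\log(1/\pi)=H(J\mid Y)$.

(1) Let $J=\lceil\iota\rceil$. By Lemma B.2, $|f[Y]-f[Y,J]|\le\Sigma+2$. The vector $p_{Y,J}$ has mean $q$ and is at most $2^Jq/\pi$. Lemma C.1, with $r=q$ and $M=\pi2^{-J}$, gives
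$$|f[Y,J]-f(q)|\le(I+1)+\Sigma+30 .$$

(2) Let $J=\lfloor\log(1/Y_T)\rfloor\ge0$. Now $p_{Y,J}\le2^{-J}/\pi$ in every coordinate. Take $r$ uniform and $M=\pi2^J/k$. The same two steps bound the gap by $\log k-\mathbb EJ+2H(J)+32$. Apply inequality (2).

(3) Put $f=\rho/\varepsilon$ and $W=\mathbf 1[\iota>1/\varepsilon]$. Let $J=\lceil\iota^+\rceil$ if $W=0$, and $J=\infty$ otherwise. Thus $J$ determines $W$ and takes at most $n=\lceil1/\varepsilon\rceil+2$ values. By Lemma B.2,
$$|f[Y]-f[Y,J]|\le\log n+2,\qquad|f[W]-f(q)|\le3.$$
The event $W=1$ contributes at most $\Pr(W=1)/\varepsilon$ to $|f[Y,J]-f[W]|$. Conditionally on $W=0$, apply Lemma C.1 with $r=q$ and $M=\pi2^{-J}$. This event contributes at most $\mathbb E[\iota^+\mathbf 1_{W=0}]+\log n+31$. Add these bounds and multiply by $\varepsilon$. ∎

**Corollary C.3** (Calibration and log loss imply decision-accuracy). *Fix a group $S$. Let $\bar R=\mathbb E[R^*\mid\tilde R,S]$, and let $\eta=\frac12\mathbb E[|\bar R-\tilde R|\mid S]$ be the calibration error. Every rule that is $\varepsilon$-close to affine satisfies*
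$$\mathrm{err}_S(\rho)\le\eta+\varepsilon\big(I_S+2\log(1+I_S)+O(1)\big).$$
*If $\eta=0$ and $\varepsilon\le1/\log k$, then the rule $\varepsilon\,\mathrm{Ent}$ has error exactly $\varepsilon I_S$.*

*Proof.* Replacing $\tilde R$ by $\bar R$ changes the decision rate by at most $\eta+2\varepsilon$, by Lemma B.3. It does not increase the excess log loss, since the mean of a level set minimizes its expected divergence. Apply Theorem C.2(1) on each level set and average, using concavity of the logarithm. The last statement follows by averaging $I=\mathrm{Ent}(q)-\mathbb E\,\mathrm{Ent}(Y)$. ∎

## D When closeness to affine fails to give accuracy of decisions

Part (2) of Theorem C.2 is tight for $f=\mathrm{Ent}$ and a uniformly random pure type. The other two parts are tight for *every* random label.

**Theorem D.1.** *Let $Y$ be a random label.*

1. *There is a continuous $\Phi$, $1$-close to affine, with $\mathrm{gap}_\Phi(Y)\ge I+2\Sigma-9$. For all sufficiently small $\varepsilon$, the function $\frac12+\varepsilon\Phi$ is a rule.*
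2. *For every $\varepsilon>0$, some rule that is $\varepsilon$-close to affine has gap $\mathbb E\min\{1,\varepsilon\iota^+\}$.*

*Proof.* Put $r_t=q_t$ if $q_t>0$, and $r_t=1$ otherwise. For $y\in\mathcal Y$, let $A_y=\log(y_T/r_T)$ with $T\sim y$. In particular, $A_q=0$.

To test closeness to affine, consider $\bar y=\gamma_0y_0+\gamma_1y_1$. Draw $W\sim\gamma$ and $T\sim y_W$. Put $A=\log(\bar y_T/r_T)$ and $A'=\log(y_{W,T}/r_T)$. By Bayes' rule,
$$A'=A+\log\Pr(W\mid T)-\log\gamma_W.\tag{7}$$

(1) Let $Z$ be independent noise with density proportional to $2^{-|z|/2}$. Any two jointly distributed, finitely supported real variables $U,V$ satisfy
$$|h(U+Z)-h(V+Z)|\le\tfrac12\mathbb E|U-V|.\tag{8}$$
Indeed, the density $g$ of $V+Z$ is a mixture of shifts of the noise density, so $\log g$ is $\frac12$-Lipschitz. Gibbs' inequality gives
$$h(U+Z)\le-\mathbb E\log g(U+Z)\le h(V+Z)+\tfrac12\mathbb E|U-V|,$$
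and the reverse bound is symmetric.

Define
$$\Phi(y)=\mathbb EA_y+2h(A_y+Z).$$
It is continuous by (8), since $y_t\log y_t\to0$ as $y_t\to0$. By (7),
$$\mathbb E\Phi(y_W)-\Phi(\bar y)=\big[I(W;T)-2I(W;A+Z)\big]+2\big[h(A'+Z\mid W)-h(A+Z\mid W)\big].$$
Data processing gives $0\le I(W;A+Z)\le I(W;T)$. So the first term has absolute value at most $I(W;T)$.

Given $W$, the shift $\log\gamma_W$ is constant and does not affect differential entropy. By (7) and (8), the second term has absolute value at most $\mathbb E|\log\Pr(W\mid T)|=H(W\mid T)$. The total is at most $H(W)\le1$, so $\Phi$ is $1$-close to affine.

It remains to evaluate
$$\mathbb E\Phi(Y)-\Phi(q)=I+2\big[h(\iota+Z\mid Y)-h(Z)\big].$$
By (8), replacing $\iota$ with $J=\lceil\iota\rceil$ changes the bracket by at most $1/2$. Moreover,
$$h(J+Z\mid Y)-h(Z)=I(J;J+Z\mid Y)\ge\Sigma-H(\lfloor Z\rfloor),$$
because $J+Z$ and $\lfloor Z\rfloor$ determine $J$. The variable $\lfloor Z\rfloor$ consists of a fair sign and a geometric variable of ratio $2^{-1/2}$, and its entropy is less than $4$. This proves (1).

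(2) Let $\phi(a)=\min\{1,\varepsilon a^+\}$ and $\rho(y)=\mathbb E\phi(A_y)$. By (7),
$$\mathbb E(A'-A)^+\le H(W)\le1,\qquad\mathbb E(A'-A)^-\le H(W\mid T)\le1.$$
Since $\phi$ is nondecreasing and $\varepsilon$-Lipschitz, $|\mathbb E\phi(A')-\mathbb E\phi(A)|\le\varepsilon$. Finally, $\rho(q)=0$ and $\mathbb E\rho(Y)=\mathbb E\phi(\iota)$. ∎

Coordinate-wise calibration asks only that $\mathbb E[R^*_t\mid\tilde R_t]=\tilde R_t$ for each type $t$. It cannot replace canonical calibration in Corollary C.3.

**Proposition D.2.** *For every $n\ge2$, there is a coordinate-wise calibrated predictor with excess log loss $1$ whose decision error is $1/2$ under a rule that is $1/(2\log n)$-close to affine.*

*Proof.* Types are triples $(b,u,v)\in\{0,1\}\times[n]^2$, and an individual is a uniformly random triple $(\beta,i,j)$. Nature's label is uniform on the row $\{(\beta,i,v)\}_v$. The prediction is uniform on the union of this row and the column $\{(1-\beta,u,j)\}_u$. The excess log loss is $1$.

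Given that a fixed type has positive predicted probability, it is equally likely to lie in the row or in the column. This gives coordinate-wise calibration.

Let $f(y)=H(b,v)-H(b,u)$ for $(b,u,v)\sim y$. On a two-point mixture, each entropy exceeds the average of its endpoint values by an amount in $[0,1]$. So $f$ is $1$-close to affine, and $|f|\le\log n$. It equals $\log n$ on every label and $0$ on every prediction. Take $\rho=\frac12+f/(2\log n)$. ∎

The hidden-subpopulation argument of [ARR25], applied with more than two subpopulations, makes any gap unavoidable for efficient calibrated learners. As in that paper, divide $[0,1]$ into $1/\lambda$ intervals of length $\lambda$. A predictor is *$(\alpha,\lambda)$-coordinate-wise calibrated* if $|\mathbb E[(R^*_t-\tilde R_t)\mathbf 1_{\tilde R_t\in Q}]|\le\alpha$ for every type $t$ and interval $Q$.

**Corollary D.3.** *Assume one-way functions exist. Fix $\alpha,\lambda>0$, a rule $\rho$ that is $\varepsilon$-close to affine, and a random label $Y$ with rational values and probabilities. There is a distribution over efficiently computable Natures on uniform $x\in\{0,1\}^\kappa$ with the following property. For every polynomial-time learner, except with negligible probability, an $(\alpha,\lambda)$-coordinate-wise calibrated output has decision error at least*
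$$\mathrm{gap}_\rho(Y)-2\varepsilon-k(\lambda+2\alpha/\lambda).$$

*Proof.* Sample $R^*(x)$ from the law of $Y$, using a pseudorandom function of $x$ as the coins [GGM86, HILL99]. Run the learner. On $\kappa$ fresh inputs, estimate the label frequencies and each quantity $\mathbb E[(R^*_t-q_t)\mathbf 1_{\tilde R_t\in Q}]$.

For a truly random function, the fresh labels are independent of $\tilde R$, barring a negligibly likely collision of inputs. The estimates then concentrate around the law of $Y$ and around zero. The test is efficient, so the same holds for the pseudorandom function. By Hoeffding's inequality, except with negligible probability, the population quantities are at most $\alpha$ in absolute value, and the label distribution is within $\alpha$ of that of $Y$ in total variation.

Calibration now gives $|\mathbb E[(\tilde R_t-q_t)\mathbf 1_{\tilde R_t\in Q}]|\le2\alpha$. Summing over intervals gives $\mathbb E|\tilde R_t-q_t|\le\lambda+2\alpha/\lambda$. Apply Lemma B.3. ∎

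For the clinic's rule with $k$ diagnoses and sufficiently accurate calibration, this forces error at least $1-3/\log k$.

## E Translating multi-accuracy to accuracy of decisions

**Theorem E.1.** *If $f$ is admissible and $Y,Y'$ are random labels with the same mean, then*
$$|\mathbb Ef(Y)-\mathbb Ef(Y')|\le\log k+\log\log k+O(1).$$
*Conversely, for every $k\ge2$, some such $Y,Y'$ attain a difference of at least $\log k+\log\log k-8$ with a continuous $f$ that is $1$-close to affine and satisfies $|f|\le\log k$.*

*Proof of the upper bound.* Subtract an affine function so that $f$ vanishes at the vertices. Couple $Y,Y',T$ so that $p_Y=Y$, $p_{Y'}=Y'$, and $Y,Y'$ are independent given $T$. This is possible because the means agree.

Put $\ell=\lceil\log k\rceil$ and $m=\ell+1$. Define $j(y,t)=\min\{\ell,\lfloor\log(1/y_t)\rfloor\}$. Then
$$y_t\le2^{-j(y,t)},\qquad\sum_t2^{-j(y,t)}\le\sum_t(2y_t+1/k)=3.\tag{9}$$
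Let $J=j(Y,T)$ and $J'=j(Y',T)$.

*Step 1: blocks.* Let $a(t)\in\{0,\dots,\ell\}$ be a median of $J$ given $T=t$. Partition the support of $T$ into at most $2m$ blocks, each of size at most $s=\lceil k/m\rceil$, on which $a$ is constant. Let $B$ be the block of $T$, and put
$$c=\lceil\log(sm^2)\rceil=\log k+\log\log k+O(1).$$
Define the integers
$$D=J+J'-c,\qquad K=J-a(T),\qquad K'=D-K.$$
The pair $(B,K)$ determines $J$, and $(B,K')$ determines $J'$.

Given $(T,J')$, the variable $J$ still has median $a(T)$. A median minimizes absolute deviation, so $\mathbb E|K|\le\mathbb E|D|$ and hence $\mathbb E|K'|\le2\mathbb E|D|$. By (2),
$$H(K)+H(K')\le2\log(1+\mathbb E|D|)+O(1).\tag{10}$$

Let $W=\mathbf 1[D>0]$ and $\theta_w=\Pr(W=w)$. A subscript $w$ on $\mathbb E$, $H$ or $f[\cdot]$ denotes conditioning on $W=w$. By Lemma B.2,
$$|f[Y]-f[Y']|\le6+\sum_{w=0,1}\theta_w\,|f_w[Y]-f_w[Y']|.\tag{11}$$

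*Step 2: when $W=0$, split into pure types.* We have $f_0[Y,T]=0$. Lemma B.2, Gibbs' inequality and (9) give
$$|f_0[Y]|\le H_0(T\mid Y)+2\le\mathbb E_0J+\log3+2.$$
The same holds for $Y'$. On this event $J+J'=c-|D|$, so
$$|f_0[Y]-f_0[Y']|\le c-\mathbb E_0|D|+O(1).\tag{12}$$

*Step 3: when $W=1$, merge into block averages.* Put $U=(Y,B,K)$. By Lemma B.2,
$$|f_1[Y]-f_1[U]|\le\log(2m)+H_1(K)+2 .$$
Let $\pi=\Pr(B,K,W=1\mid Y)$, evaluated at the realized $B,K$. By (9), the law of $T$ given $U$ and $W=1$ is supported on $B$ and has entries at most $2^{-J}/\pi$. Apply Lemma C.1 conditionally on $B$ and $W=1$, with $r$ uniform on the block and $M=\pi2^J/s$. This gives
$$|f_1[U]-f_1[B]|\le\log s-\mathbb E_1J+\mathbb E_1\log(1/\pi)+30 .$$
Factoring $\pi=\Pr(W=1\mid Y)\Pr(B,K\mid Y,W=1)$ shows that
$$\theta_1\mathbb E_1\log(1/\pi)\le H(W\mid Y)+\theta_1\log(2m)+\theta_1H_1(K).$$
Since $\theta_1H_1(K)\le H(K)$ and $\log s+2\log m\le c$, we obtain
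$$\theta_1|f_1[Y]-f_1[B]|\le\theta_1(c-\mathbb E_1J)+2H(K)+O(1).$$
The same bound holds for $Y',J',K'$, with the same quantity $f_1[B]$. On this event $J+J'=c+|D|$, so
$$\theta_1|f_1[Y]-f_1[Y']|\le\theta_1(c-\mathbb E_1|D|)+2H(K)+2H(K')+O(1).\tag{13}$$

Combining (10)–(13),
$$|f[Y]-f[Y']|\le c-\mathbb E|D|+4\log(1+\mathbb E|D|)+O(1)\le c+O(1).\qquad∎$$

*Proof of the lower bound.* Let $m$ be the largest integer with $m2^m\le k$. It suffices to use $m2^m$ types, since surplus types can be identified with an existing one. A type is a pair $(B,\sigma)\in[m]\times\{0,1\}^m$. Let $X_1$ be the first $B$ bits of $\sigma$, and $X_2$ the remaining bits.

For $(B,\sigma)\sim y$ and $i=1,2$, define
$$\Psi_i(y)=\min\{H(V):X_i\text{ is a function of }(B,V)\}.$$
The minimum is attained by the rank of $X_i$, in decreasing order of probability given $B$ [Li25, Proposition 8]. Indeed, any $j$ values of $V$ decode to at most $j$ values of $X_i$ for each $B$. So the law of the rank majorizes that of $V$.

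Thus $\Psi_i$ is a minimum over finitely many deterministic encodings. It is therefore continuous and concave, with values in $[0,m]$. For a mixture $\bar y=\mathbb Ey_W$ of two points, we may encode $W$ together with an optimal $V$ for $y_W$. Hence
$$0\le\Psi_i(\bar y)-\mathbb E\Psi_i(y_W)\le H(W)\le1,$$
and $f=\Psi_1-\Psi_2$ is $1$-close to affine.

Draw $z\in\{0,1\}^m$ uniformly. Let $Y$ be the distribution under which $B$ is uniform, $X_1$ is uniform given $B$, and $X_2$ is copied from $z$. Define $Y'$ by exchanging the roles of $X_1$ and $X_2$. Both have uniform mean, and $\Psi_2(Y)=\Psi_1(Y')=0$.

Under $Y$, the rank $V$ of $X_1$ is uniform on $[2^B]$ given $B$. The nonnegative integer $B-\lceil\log V\rceil$ is at least $j$ with probability at most $2^{-j}$. Its mean is thus at most $1$ and its entropy at most $2$, so $H(B\mid V)\le2$. Therefore
$$\Psi_1(Y)=H(V\mid B)+H(B)-H(B\mid V)\ge\mathbb EB+\log m-2.$$
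Likewise, $\Psi_2(Y')\ge m-\mathbb EB+\log m-2$. Hence $f(Y)-f(Y')\ge m+2\log m-4$. Maximality of $m$ gives $m+\log m\ge\log k-2$ and $m\ge\frac13\log k$, which completes the proof. ∎

**Corollary E.2** (Multi-accuracy implies decision-accuracy). *Suppose $|\mathbb E[(R^*_t-\tilde R_t)\mathbf 1_S]|\le\alpha$ for every type $t$. Every rule that is $\varepsilon$-close to affine satisfies*
$$\mathrm{err}_S(\rho)\le\frac{k\alpha}{\Pr(S)}+\varepsilon\big(\log k+\log\log k+O(1)\big).$$
*For $\alpha=0$ and $\varepsilon\le1/(2\log k)$, this is tight up to $O(\varepsilon)$.*

*Proof.* Let $e$ denote the second term. We may assume $e\le1$. Let $p,p'$ be the means of the labels and predictions on $S$, and put $\tau=\frac12|p-p'|$. If $\tau>0$, add an atom of mass $\tau$ to each distribution, at $(p'-p)^+/\tau$ and $(p-p')^+/\tau$ respectively. After normalization, the means agree.

Theorem E.1 bounds the original error by $(1+\tau)e+\tau\le e+2\tau$, and $2\tau\le k\alpha/\Pr(S)$. For tightness, take the individuals to be the strings $z$ above, with $R^*=Y$, $\tilde R=Y'$ and $\rho=\frac12+\varepsilon f$. ∎

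The Whitney constant $w_2(K)$ is the largest uniform distance from the affine functions among continuous $f$ on $K$ with $|f(y)-2f(\frac{y+y'}2)+f(y')|\le1$.

**Corollary E.3.** *For $n\ge2$, the $n$-dimensional simplex satisfies*
$$w_2(S^n)=\tfrac14\log n+\tfrac14\log\log n\pm O(1).$$

*Proof.* By [BK00, Proposition 3.2], the distance of $f$ from the affine functions is half the largest value of $\mathbb Ef(Y)-\mathbb Ef(Y')$ over pairs with equal means. The constraint on $f$ says exactly that $2f$ is admissible. Apply Theorem E.1 with $k=n+1$. ∎

## F Translating closeness to affine to domination by entropy

**Theorem F.1.** *Let $0<\delta<1/2$. If $f$ is $(1-\delta)$-close to affine, then some entropy-dominated $g$ satisfies*
$$\|f-g\|_\infty\le2\log(1/\delta)+O(1).$$
*For some $k$ and some continuous such $f$, every entropy-dominated $g$ has $\|f-g\|_\infty\ge\log(1/\delta)-O(1)$.*

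*Proof.* By Theorem C.2(1), every random label satisfies
$$\mathrm{gap}_f(Y)\le(1-\delta)\big(I+2\log(1+I)+O(1)\big)\le I+c,\tag{14}$$
where $c=2\log(1/\delta)+O(1)$. Taking extrema over random labels with mean $y$, define
$$\psi(y)=\sup\mathbb E(f+\mathrm{Ent})(Y),\qquad\varphi(y)=\inf\mathbb E(\psi-2\,\mathrm{Ent})(Y).$$
Then $\psi$ is concave and $\varphi$ is convex. One direction of (14) gives $f+\mathrm{Ent}\le\psi\le f+\mathrm{Ent}+c$. The other direction then gives $|\varphi-(f-\mathrm{Ent})|\le c$.

Set $g=\varphi+\mathrm{Ent}$. Then $\|f-g\|_\infty\le c$, and $\mathrm{Ent}-g=-\varphi$ is concave.

Every random label with mean $y$ arises as $p_V$, where $T\sim y$ and $V$ is the output of a finite channel on input $T$. Hence
$$(\mathrm{Ent}+g)(y)=\inf_{\text{channels}}\big\{\mathbb E\psi(p_V)+2I(T;V)\big\}.$$
Fix a channel. The first term is a sum of values of the homogeneous extension of $\psi$ at linear functions of $y$, so it is concave in $y$. Mutual information is also concave in the input law. An infimum of concave functions is concave, so $g$ is entropy-dominated.

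For the lower bound, take the example of Section 3.1 with $m=\lceil1/\delta\rceil$. Let $f=(1-\delta)\Phi$, with $\Phi$ from Theorem D.1. Since $\delta I=O(1)$,
$$\mathrm{gap}_f(Y)\ge(1-\delta)(I+2\log m-9)\ge I+2\log(1/\delta)-O(1).$$
On the other hand, every entropy-dominated $g$ gives $\mathrm{gap}_f(Y)\le I+2\|f-g\|_\infty$. ∎

**Remark F.2** (Kalton's formulation). The entropy-dominated functions are exactly the functions $\Phi_X-\Phi_{X^*}$, so Theorem F.1 gives $C(\delta)=\Theta(\log(1/\delta))$ as $\delta\to0$. This description goes back to [Kal92], and we recall the argument. One direction follows from $\Phi_X+\Phi_{X^*}=-\mathrm{Ent}$ [BK00, Theorem 2.9].

For the other, put $P=(g-\mathrm{Ent})/2$. Then $P$ is convex and $P+\mathrm{Ent}$ is concave. Convex functions on a simplex are upper semicontinuous, so $P$ is continuous. The set
$$\mathcal B=\Big\{x:\sum_ty_t\log|x_t|\le P(y)\text{ for all }y\in\mathcal Y\Big\}$$
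is a closed, bounded, solid neighborhood of the origin.

To see that it is convex, take nonnegative $x^0,x^1\in\mathcal B$ and a mixture $z=\gamma_0x^0+\gamma_1x^1$. For $y$ supported where $z>0$, draw $T\sim y$ and set $\Pr(W=w\mid T)=\gamma_wx^w_T/z_T$. Gibbs' inequality gives
$$\mathbb E\log z_T=\mathbb E\log x_T^W+\mathbb E\log\gamma_W+H(W\mid T)\le\mathbb EP(p_W)-I(W;T)\le P(y).$$
So $\mathcal B$ is the unit ball of a lattice norm $X$. Since $P$ is the supremum of its affine minorants, $\Phi_X=P$. Hence $g=2P+\mathrm{Ent}=\Phi_X-\Phi_{X^*}$.
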